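# Tracing Well-Conditioned Pareto Fronts Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of evaluations needed for Pareto front tracing depends jointly on the number $p$ of objectives and the accuracy $\varepsilon$. We consider unconstrained, possibly nonconvex problems whose derivatives up to order $s+1$, $s\ge2$, are bounded near the traced solutions. The weights follow paths of bounded length along which the weighted Hessian is uniformly positive definite. An evaluation returns the derivatives of all objectives up to order $s$ at one point, and arithmetic is not counted. We prove that $\binom{M+p-1}{p-1}$ evaluations, with $M$ of order $\min\{\varepsilon^{-2/s},\sqrt p\,\varepsilon^{-1/s}\}$, suffice to trace any number of such paths. The order of $M$ is optimal, even for randomized algorithms and strongly convex problems. The constants depend neither on $p$ nor on the number of variables, so the cost at fixed accuracy is polynomial in $p$. If a well-conditioned solution exists on the entire weight space, an explicit linear formula attains the same order using only function values, gradients and Hessians. For analytic objectives and straight paths, $M$ drops to order $\log(1/\varepsilon)$, with an additional factor $\log\log(1/\varepsilon)$ in the count. This order of $M$ is optimal for deterministic second-order algorithms.

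## 1 Introduction

Models in engineering and decision support often contain a large number of conflicting criteria. We study the problem

$$\min_{x\in\mathbb R^n}\ f(x)=(f_1(x),\dots,f_p(x)),\tag{MOP}$$

where $p\ge2$ may be large and $f$ is $s+1$ times continuously differentiable for some $s\ge 2$.

Continuation methods explore the solutions of (MOP) by varying the weights of a scalarization, starting from one known solution. Löhken et al. (2026) describe this dependence, for any $p$, by a system of partial differential equations. They integrate the system along the weight coordinates until a grid in the weight space is filled. A grid of this kind may need $(1/\varepsilon-1)^{p-1}$ points to come within distance $\varepsilon$ of the whole Pareto set, see Section 2.3. Since the Pareto set typically has dimension $p-1$, exponential growth in $p$ appears to be unavoidable. This raises the question of what tracing in higher dimensions really costs.

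In this work we answer this question for problems with bounded derivatives and uniformly positive definite weighted Hessians along the traced solutions. For these problems, exponential growth is avoidable. The number of evaluations needed for accuracy $\varepsilon$ in the decision space is

$$\binom{M+p-1}{p-1}\qquad\text{with}\qquad M\asymp\min\big\{\varepsilon^{-2/s},\ \sqrt p\;\varepsilon^{-1/s}\big\},\tag{1.1}$$

in the precise sense of Corollary 5.3. For fixed $p$, this has order $\varepsilon^{-(p-1)/s}$. For fixed $\varepsilon$, it is a polynomial in $p$ whose degree has order $\varepsilon^{-2/s}$. For the weighted sum values, which describe the front in the convex case, $s$ is replaced by $s+1$.

Our contributions are as follows. First, we prove that the set of all solutions reachable along well-conditioned weight paths of bounded length is essentially no harder to cover than a flat simplex (Theorem 3.2). No convexity is assumed, and the solution may depend on the path. This yields the upper bound in (1.1) with derivatives up to order $s$ (Theorem 4.1). Second, if a well-conditioned solution exists for all weights, we give an explicit scheme of the same order that needs no derivatives beyond Hessians (Theorem 4.3). It shows that the subproblems with at most $M$ objectives determine the entire solution up to an error $O(M^{-s/2})$, however large $p$ is. Third, for analytic objectives and straight paths we obtain a quasi-polynomial bound (Theorem 4.7). Finally, we prove matching lower bounds (Theorems 5.1 and 5.2), the one for analytic objectives being restricted to deterministic second-order algorithms.

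Section 2 states the assumptions and discusses related work. Section 3 estimates the size of the traced set. Section 4 presents the tracing strategies and their error analysis, Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Mathematical Background and Related Work

### 2.1 Weighted Sum Scalarization

A point is *Pareto optimal* if no other point is at least as good in all objectives and better in one. Let
$$\Lambda=\Big\{\lambda\in\mathbb R^p:\lambda\ge0,\ \sum_i\lambda_i=1\Big\}$$
be the closed weight space, with vertices $e_1,\dots,e_p$ and dimension $d=p-1$. For any vector $\nu$ we write $f_\nu=\sum_i\nu_if_i$. A strict local minimizer of $f_\lambda$, $\lambda\in\Lambda$, is locally Pareto optimal.

If all $f_i$ are strongly convex, the minimizers $x(\lambda)$ of $f_\lambda$ form the entire Pareto set (Ehrgott, 2005). In this case the values $v(\lambda)=f_\lambda(x(\lambda))$ describe the front through
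$$f(\mathbb R^n)+\mathbb R^p_+=\{y:\lambda^\top y\ge v(\lambda)\ \text{for all }\lambda\in\Lambda\}.$$
A uniform error $\varepsilon$ in $v$ therefore locates the front up to $\varepsilon$ in every objective.

### 2.2 Tracing Paths and Evaluations

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps, and $\|\cdot\|_1$ for the $\ell_1$-norm of weights. We fix integers $s\ge2$ and $K\ge10$ and set $\rho=1/(2K^2)$. **Throughout, $c$ and $C$ denote positive constants that depend only on $s$ and $K$.** They may change from line to line.

**Definition 2.1.** A pair $(x,\lambda)\in\mathbb R^n\times\Lambda$ is *regular* if
$$\nabla f_\lambda(x)=0,\qquad \nabla^2f_\lambda(x)\succeq K^{-1}I,$$
and $\|D^jf_i\|\le K$ on the ball of radius $1/K$ around $x$, for all $i$ and $0\le j\le s+1$.

Let a regular initial pair $(x^0,\lambda^0)$ be given. A *tracing path* is a piecewise linear curve $\lambda:[0,1]\to\Lambda$ of $\ell_1$-length at most $K$ with $\lambda(0)=\lambda^0$, for which there is a continuous curve $x(t)$ with $x(0)=x^0$ such that all pairs $(x(t),\lambda(t))$ are regular. The *traced set* $\mathcal X_T$ consists of all points $x(t)$ on all tracing paths.

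The problem is *globally regular* if there is a continuous map $x:\Lambda\to\mathbb R^n$ with $x(\lambda^0)=x^0$ such that all pairs $(x(\lambda),\lambda)$ are regular.

Problems with $K^{-1}$-strongly convex objectives that satisfy the derivative bounds near their Pareto set are globally regular. By the implicit function theorem, a tracing path satisfies
$$\dot x=-\nabla^2f_\lambda(x)^{-1}\nabla f_{\dot\lambda}(x),\qquad\text{and hence}\qquad \|\dot x\|\le K^2\|\dot\lambda\|_1.\tag{2.1}$$
For $\dot\lambda=e_i-e_p$, this is the $i$-th equation of the system of Löhken et al. (2026). Their coordinate paths have $\ell_1$-length at most $2$ for every $p$, and so do all straight segments in $\Lambda$.

An *evaluation of order $j$* at $z$ returns the derivatives of all $f_i$ at $z$ of orders $0,\dots,j$. Algorithms know $(x^0,\lambda^0)$, $s$ and $K$. We count evaluations only and assume exact arithmetic.

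**Lemma 2.2.** *Let $(x,\lambda)$ be regular and $\|z-x\|\le\rho$. Then $(2K)^{-1}I\preceq\nabla^2f_\lambda(z)\preceq KI$, and*
$$\|z-K^{-1}\nabla f_\lambda(z)-x\|\le(1-\rho)\|z-x\|,\qquad \|z-\nabla^2f_\lambda(z)^{-1}\nabla f_\lambda(z)-x\|\le K^2\|z-x\|^2.$$

*Proof.* The Hessian is $K$-Lipschitz on the ball and $K\rho=1/(2K)$, which gives the first claim. Write $\nabla f_\lambda(z)=\bar H(z-x)$, where $\bar H$ is the mean Hessian on the segment from $x$ to $z$. Then $\|I-\bar H/K\|\le1-\rho$ and $\|\nabla^2f_\lambda(z)-\bar H\|\le\frac K2\|z-x\|$. The two estimates follow. ∎

### 2.3 Continuation Methods and Related Work

Continuation for (MOP) is developed by Hillermeier (2001) and by Martín and Schütze (2018). Bolten et al. (2021) introduce tracing by numerical integration for two objectives, and Löhken et al. (2026) extend it to any $p$. Their grid has spacing $\delta$ and satisfies $\lambda_i\ge\delta$, so it has $\binom{1/\delta-1}{d}$ points. For $f_i(x)=\frac12\|x-e_i\|^2$ we have $x(\lambda)=\lambda$, and all convex combinations of grid solutions have distance at least $d\delta$ from the Pareto optimal point $e_1$. Accuracy $\varepsilon<1$ then requires at least $(1/\varepsilon-1)^{d}$ grid points. For many objectives, Schütze et al. (2020) replace the computation of the whole front by a guided local exploration.

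The general size bounds for approximate Pareto sets of Papadimitriou and Yannakakis (2000) and for the Pareto covers of Wegel et al. (2026) have the exponent $p-1$. For parametric optimization, Liu and Grigas (2023) and Dong et al. (2025) derive rates that improve with smoothness when there is one parameter. Pan et al. (2026) prove memory bounds whose exponent is the parameter dimension. Hamada (2017) studies how the Pareto sets of subproblems fit together, and Kobayashi et al. (2019) use this structure to fit Bézier simplices. We are not aware of earlier evaluation bounds for tracing that are polynomial in $p$, or that match uniformly in $p$.

Our proofs use several known ideas. Lemma 3.1 is a lattice version of Maurey's sampling argument (Pisier, 1981; Barman, 2018). Covering numbers of the flat simplex are classical (Schütt, 1984; Carl, 1985), and Zhang (2002) obtains covers by counting the runs of an iterative method. Storing and reusing local models is the principle of the adaptive tabulation of Pope (1997). Formula (4.1) is a Richardson extrapolation of Bernstein operators in the sense of Butzer (1953). Related expansions for smooth functionals of empirical measures are due to Chassagneux et al. (2022). Section 4.3 uses an interpolation bound of Bos (1983) and analytic extrapolation as studied by Demanet and Townsend (2019). Lower bounds by hidden bumps are standard (Novak and Woźniakowski, 2008).

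## 3 The Traced Set for an Arbitrary Number of Objectives

### 3.1 Weight Lattices

Let $\Lambda_m=\{\lambda\in\Lambda:m\lambda\in\mathbb Z^p\}$ be the weight lattice of Das and Dennis (1998). Its size is
$$L(m)=\binom{m+d}{d}=\prod_{j=1}^m\Big(1+\frac dj\Big)\le p^m .$$
We further define
$$h(m)=\frac{\sqrt{\min\{m,d\}}}{m},\qquad \Phi(m)=m\log\Big(1+\frac d{2m}\Big).$$
The function $\Phi$ is increasing. Moreover, $1/m\le h(m)\le m^{-1/2}$ for $m\ge1$, and $h(Am)\le h(m)/\sqrt A$ for $A\ge1$. The product formula gives $L(2m)\ge e^{\Phi(m)}L(m)$. Together with the usual estimate for binomial coefficients, we obtain
$$\log L(2^km)\ge\log L(m)+k\,\Phi(m),\qquad \log L(m)\le m\log\big(e(1+d/m)\big).\tag{3.1}$$

**Lemma 3.1.** *Let $\lambda\in\Lambda$, $m\ge1$, and let $g_1,\dots,g_p\in\mathbb R^n$ have norm at most $K$. Then there is $\nu\in\Lambda_m$ with*
$$\Big\|\sum_i(\nu_i-\lambda_i)g_i\Big\|\le Kh(m),\qquad\|\nu-\lambda\|_1\le 2d/m.$$

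*Proof.* Let $a_i=\lfloor m\lambda_i\rfloor$ and $R=m-\sum_ia_i$, so that $R\le\min\{m,d\}$. If $R=0$, take $\nu=\lambda$. Otherwise draw independent indices $I_1,\dots,I_R$ from the distribution $(m\lambda-a)/R$ and set $\nu=(a+\sum_ke_{I_k})/m$. Then $\|\nu-\lambda\|_1\le2R/m$. The vector $\sum_i(\nu_i-\lambda_i)g_i$ is a sum of $R$ independent centered vectors, so its mean square is at most $RK^2/m^2$. Some outcome attains this bound. ∎

### 3.2 Covering the Traced Set

Lemma 3.1 approximates gradients, but it does not approximate Hessians in operator norm when $m$ is small compared with $p$. In a nonconvex problem, the traced solution need not even exist at the rounded weight. We therefore round the weight anew in every step of a gradient method and count the possible runs.

**Theorem 3.2.** *For every integer $M\ge1$, the traced set $\mathcal X_T$ is a union of at most $L(CM)$ sets of diameter at most $h(M)/2$.*

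*Proof.* Let $(x,\lambda)$ be regular and $\|z-x\|\le\rho$. By Lemma 3.1 with $g_i=\nabla f_i(z)$ and by Lemma 2.2, there is $\nu\in\Lambda_m$ such that
$$z^+=z-K^{-1}\nabla f_\nu(z)\qquad\text{satisfies}\qquad\|z^+-x\|\le(1-\rho)\|z-x\|+m^{-1/2}.\tag{3.2}$$
If such steps are started at $x^0$, the resulting point is determined by the sequence of lattice weights alone.

*Coarse stage.* Let $x\in\mathcal X_T$ be the endpoint of a tracing path with final weight $\lambda$. Put $m_0=16\rho^{-4}$ and $N_0=4K^3\rho^{-2}$. Divide the path into $N_0$ pieces of equal $\ell_1$-length. By (2.1), the solution moves by at most $\rho^2/4$ on each piece. For each piece, perform one step (3.2) with $m=m_0$ towards the solution at its end. Since
$$(1-\rho)(\rho/2+\rho^2/4)+\rho^2/4\le\rho/2,$$
the error after every step is at most $\rho/2$. Thus $x$ lies within $\rho/2$ of one of at most $L(m_0)^{N_0}$ *coarse points*. As $\log p\le2\Phi(1)$, we have $L(m_0)^{N_0}\le e^{C\Phi(M)}$.

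Let $A=8K^2$. We distinguish two cases.

*Case 1: $M\le Ad$.* Put $m_j=4^jm_0$ and $b_j=m_j^{-1/2}/\rho$. The coarse point has distance at most $\rho/2=2b_0$ from $x$. Suppose that the current distance is at most $2b_j$. Each step (3.2) with $m=m_{j+1}$ multiplies the excess of the distance over $b_j/2$ by at most $1-\rho$. After $2/\rho$ such steps, the distance is at most
$$b_j/2+\tfrac32e^{-2}b_j\le b_j=2b_{j+1}.$$
We stop at the first $J$ with $m_J\ge M$. The final distance is at most $2M^{-1/2}/\rho\le Ch(M)$, because $M\le Ad$.

For $0\le i<J$ we have $4^{-i}M\le m_{J-i}\le4^{1-i}M$. Hence (3.1) yields
$$\sum_{j=1}^J\log L(m_j)\le\sum_{i\ge0}4^{1-i}M\log\big(e\,4^i(1+d/M)\big)\le CM\log\big(e(1+d/M)\big)\le C\Phi(M),$$
where the last step uses $d/M\ge1/A$. So there are at most $e^{C\Phi(M)}$ possible final points.

*Case 2: $M>Ad$.* Lemma 3.1 with $g_i=\nabla f_i(x)$ gives $\nu\in\Lambda_M$ with $\|\nabla f_\nu(x)\|\le Kh(M)$ and $\|\nu-\lambda\|_1\le1/(4K^2)$. By Lemma 2.2, $\nabla^2f_\nu\succeq(4K)^{-1}I$ on the closed ball of radius $\rho$ around $x$. Label $x$ by its coarse point and by $\nu$. If $x'$ has the same label, then $\|x-x'\|\le\rho$, and therefore
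$$\|x-x'\|\le4K\|\nabla f_\nu(x)-\nabla f_\nu(x')\|\le8K^2h(M).$$
There are at most $e^{C\Phi(M)}L(M)$ labels.

In both cases, (3.1) shows that $\mathcal X_T$ is a union of at most $L(CM)$ sets of diameter at most $Ch(M)$. Replacing $M$ by a sufficiently large constant multiple proves the claim. ∎

Up to constants, the weight simplex itself is already this large.

**Lemma 3.3.** *The lattice $\Lambda_{2M}$ contains $L(M)$ points whose mutual Euclidean distances exceed $h(M)/8$.*

*Proof.* Let $q=\min\{M,d\}$ and $u=\lfloor q/32\rfloor$. Two lattice points differ by $z/(2M)$, where $z\in\mathbb Z^p$ has sum zero. If $\|z\|_1\le2u$, then $z$ is the difference of two nonnegative integer vectors with sum $u$. There are at most $L(u)^2$ such $z$. Greedy selection thus gives at least $L(2M)/L(u)^2$ points whose differences satisfy
$$\|z\|^2\ge\|z\|_1\ge2u+2>q/16 .$$
This is the required separation.

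It remains to count. We have $L(0)=1$. For $u\ge1$, we use (3.1), $1+d/(2q)\ge3/2$ and $64e\le(3/2)^{13}$ to get
$$2\log L(u)\le\frac q{16}\log\Big(64e\Big(1+\frac d{2q}\Big)\Big)\le\frac{14}{16}\Phi(q)\le\Phi(M).$$
Hence $L(2M)/L(u)^2\ge L(M)$. ∎

## 4 Tracing Strategies and Error Analysis

### 4.1 Local Tracing with Memory

Theorem 3.2 suggests sharing information between paths whenever they come close in the decision space, even if their weights are far apart.

> **Algorithm 1 (Tracing with memory).**
> *Input:* a radius $r$ and a finite family of tracing paths. The memory is initially empty and is shared by all paths.
>
> For each path, choose $0=t_0<\dots<t_N=1$ such that every piece has $\ell_1$-length at most $r^s/K^2$. Set $z^0=x^0$. For $k=0,\dots,N$:
>
> 1. If no stored point lies within distance $r$ of $z^k$, perform an evaluation of order $s$ at $z^k$ and store it.
> 2. Let $T_i$ be the Taylor polynomial of $f_i$ of degree $s$ at a stored point within distance $r$ of $z^k$, and write $T_\lambda=\sum_i\lambda_iT_i$.
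> 3. Output $z^k$ and $v^k=T_{\lambda(t_k)}(z^k)$.
> 4. If $k<N$, set $z^{k+1}=z^k-K^{-1}\nabla T_{\lambda(t_{k+1})}(z^k)$.

**Theorem 4.1.** *Let $M$ be an integer with $r=h(M)\le\rho/12$. For every finite family of tracing paths, Algorithm 1 performs at most $L(CM)$ evaluations in total. All outputs satisfy*
$$\|z^k-x(t_k)\|\le Ch(M)^s,\qquad\big|v^k-f_{\lambda(t_k)}(x(t_k))\big|\le Ch(M)^{s+1}.$$

*Proof.* We show by induction that $E_k=\|z^k-x(t_k)\|\le2r^s/\rho$. Note that $2r^s/\rho\le r/6$. If the bound holds for $k$, then the ball of radius $r$ around $z^k$ lies in the region where the derivative bounds hold. Thus
$$\|\nabla T_i(z^k)-\nabla f_i(z^k)\|\le Kr^s,\qquad|T_i(z^k)-f_i(z^k)|\le Kr^{s+1}.$$
By (2.1), $\|z^k-x(t_{k+1})\|\le E_k+r^s\le\rho$. Lemma 2.2 gives
$$E_{k+1}\le(1-\rho)(E_k+r^s)+r^s\le2r^s/\rho .$$
Since $\nabla f_{\lambda(t_k)}(x(t_k))=0$, the error of $v^k$ is at most $Kr^{s+1}+KE_k^2/2\le Cr^{s+1}$.

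The stored points have mutual distances greater than $r$, and each lies within $r/6$ of $\mathcal X_T$. No two of them can lie within $r/6$ of the same set of diameter $r/2$. Theorem 3.2 now bounds their number. ∎

**Remark 4.2.** One need not know in advance where a weight path of length at most $K$ ceases to be well-conditioned. Suppose that the derivative bounds hold on the ball of radius $K^3+1$ around $x^0$. Stop a path before Step 4 if the smallest eigenvalue of $\nabla^2T_{\lambda(t_k)}(z^k)$ is below $2/K$. This eigenvalue differs from the exact one by at most $2Kr\le1/(12K)$. On the next piece, the exact one changes by at most $1/(12K)$. Hence the traced part is always a tracing path, and Theorem 4.1 applies to it. No path is stopped while the exact eigenvalue is at least $3/K$.

### 4.2 Global Tracing on a Weight Lattice

We now assume that the problem is globally regular with $\lambda^0=e_p$, and we set $v(\lambda)=f_\lambda(x(\lambda))$. Here, evaluations of order two suffice for every $s$.

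**Reconstruction formula.** Let $M$ be a multiple of $s!$ and put $R=\min\{M,s!\,d\}$. Given $\lambda\in\Lambda$, choose an integer vector $a$ with $0\le a\le M\lambda$ and $\sum_ia_i=M-R$. This is possible because $\sum_i\lfloor M\lambda_i\rfloor\ge M-\min\{M,d\}$. Let $I_1,I_2,\dots$ be independent indices with distribution $\theta=(M\lambda-a)/R\in\Lambda$. For $l=1,\dots,s$, set
$$\lambda^{(l)}=\frac1M\Big(a+l\sum_{k=1}^{R/l}e_{I_k}\Big)\in\Lambda_M,\qquad\gamma_l=(-1)^{l-1}\binom sl .$$
For a function $g$ on $\Lambda_M$, define
$$S_Mg(\lambda)=\sum_{l=1}^s\gamma_l\,\mathbb E\,g(\lambda^{(l)}).\tag{4.1}$$
This is a deterministic linear combination of lattice values. Its coefficients do not depend on the problem, and their absolute values sum to less than $2^s$.

**Theorem 4.3.** *Let the problem be globally regular with $\lambda^0=e_p$, and let $M$ be a multiple of $s!$. Then, for all $\lambda\in\Lambda$,*
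$$\|S_Mx(\lambda)-x(\lambda)\|\le Ch(M)^s,\qquad|S_Mv(\lambda)-v(\lambda)|\le Ch(M)^{s+1}.\tag{4.2}$$
*If $M\ge9K^8$, the same bounds hold with approximate lattice values that can be computed from $(\lceil\log_2s\rceil+2)L(M)$ evaluations of order two.*

The proof needs two lemmas. Fix $\lambda$ and write $h=h(M)$. Put
$$\delta^{(l)}=\lambda^{(l)}-\lambda=\frac lM\sum_{k=1}^{R/l}\xi_k,\qquad\xi_k=e_{I_k}-\theta .$$
The $\xi_k$ are independent and centered, and $\|\xi_k\|_1\le2$.

We call a polynomial in $\delta\in\mathbb R^p$ with values in $\mathbb R$ or $\mathbb R^n$ *controlled* if its degree is at most $C$ and each homogeneous part can be written as
$$P(\delta)=\sum_{i_1,\dots,i_j}A_{i_1\dots i_j}\,\delta_{i_1}\cdots\delta_{i_j}\qquad\text{with}\qquad\|A_{i_1\dots i_j}\|\le C.$$
This property is preserved by sums of boundedly many terms, by convex combinations, and by substitution into multilinear maps of bounded norm. It is also preserved when $\sum_i\delta_iP_i(\delta)$ is formed from uniformly controlled $P_i$.

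**Lemma 4.4.** *Let $P$ be controlled and homogeneous of degree $j\ge1$. If $j\le s$, then $\sum_l\gamma_l\,\mathbb EP(\delta^{(l)})=0$. For every $j$ and every $0<q\le s+1$, we have $\mathbb E\|P(\delta^{(l)})\|^q\le Ch^{jq}$.*

*Proof.* Let $m=R/l$, and regard $A$ as a multilinear map. Then
$$P(\delta^{(l)})=(l/M)^j\sum_{k_1,\dots,k_j=1}^mA[\xi_{k_1},\dots,\xi_{k_j}].$$
Group the terms by the partition $\pi$ of $\{1,\dots,j\}$ that records which indices coincide. The expectation $A_\pi$ of a term depends only on $\pi$ and has norm at most $C$. It vanishes if $\pi$ has a block of size one. Hence
$$\mathbb EP(\delta^{(l)})=(l/M)^j\sum_\pi m(m-1)\cdots(m-|\pi|+1)\,A_\pi,$$
where only partitions with $|\pi|\le j/2$ blocks contribute.

As $m=R/l$, this is a polynomial in $l$ that contains only powers between $1$ and $j-1$. The first claim follows from $\sum_l\gamma_ll^t=0$ for $1\le t\le s-1$.

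The formula also gives $\|\mathbb EP(\delta^{(l)})\|\le C(l\sqrt m/M)^j\le Ch^j$. We apply this estimate to the controlled scalar polynomial $\|P\|^{2(s+1)}$ and use Jensen's inequality to obtain the second claim. ∎

**Lemma 4.5.** *There are controlled polynomials $u$ of degree at most $s-1$ and $w$ of degree at most $s$, with $u(0)=0$ and $w(0)=v(\lambda)$, and a function $\omega\ge0$ such that*
$$\|x(\lambda+\delta)-x(\lambda)-u(\delta)\|\le C\omega(\delta)^s,\qquad|v(\lambda+\delta)-w(\delta)|\le C\omega(\delta)^{s+1}$$
*whenever $\lambda+\delta\in\Lambda$. Moreover, $\mathbb E\,\omega(\delta^{(l)})^q\le Ch^q$ for $0<q\le s+1$.*

*Proof.* Let $x^*=x(\lambda)$ and $H=\nabla^2f_\lambda(x^*)$. Let $T_i$ be the Taylor polynomial of degree $s$ of $u\mapsto f_i(x^*+u)$ at $0$. Then
$$\nabla T_{\lambda+\delta}(u)=Hu+\big(\nabla T_\lambda(u)-Hu\big)+\nabla T_\delta(u),$$
where the term in parentheses vanishes to second order at $u=0$. Substitute $u=u_1(\delta)+\dots+u_{s-1}(\delta)$ with $u_j$ homogeneous of degree $j$. The degree $j$ part of the last two terms involves only $u_1,\dots,u_{j-1}$. Define $u_j$ recursively as $-H^{-1}$ times this part.

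Since $\|H^{-1}\|\le K$, the polynomials
$$u(\delta),\qquad G(\delta)=\nabla T_{\lambda+\delta}(u(\delta)),\qquad W(\delta)=T_{\lambda+\delta}(u(\delta))$$
are controlled. By construction, $G$ has no terms of degree less than $s$. Let $w$ be the part of $W$ of degree at most $s$. Let $\omega(\delta)$ be the maximum of $\|P(\delta)\|^{1/\deg P}$ over the nonconstant homogeneous parts $P$ of $u$, $G$ and $W$. The moment bounds follow from Lemma 4.4.

Write $\omega=\omega(\delta)$ and fix a sufficiently small constant $\omega_0\in(0,1]$. Both left-hand sides in the lemma are at most $C$, by (2.1) and $\|\delta\|_1\le2$. So the estimates hold if $\omega>\omega_0$.

Now let $\omega\le\omega_0$, and put $y(t)=x^*+u(t\delta)$ for $t\in[0,1]$. Then $\|u(t\delta)\|\le C\omega<1/K$, and Taylor's theorem gives
$$\|\nabla f_{\lambda+t\delta}(y(t))\|\le\|G(t\delta)\|+K\|u(t\delta)\|^s\le C\omega^s .$$
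Let $E(t)=\|y(t)-x(\lambda+t\delta)\|$. Whenever $E(t)\le\rho$, the Hessian bound of Lemma 2.2 implies $E(t)\le 2KC\omega^s\le\rho/2$. As $E$ is continuous and $E(0)=0$, this holds for all $t\in[0,1]$. The case $t=1$ is the first estimate. For the second, we have
$$|v(\lambda+\delta)-w(\delta)|\le\tfrac K2E(1)^2+K\|u(\delta)\|^{s+1}+|W(\delta)-w(\delta)|\le C\omega^{s+1}.\qquad∎$$

*Proof of Theorem 4.3.* Insert the expansions of Lemma 4.5 into (4.1). The constant terms are reproduced because $\sum_l\gamma_l=1$. The other terms of $u$ and $w$ cancel by Lemma 4.4. The remainders have expected size at most $Ch^s$ and $Ch^{s+1}$, respectively. This proves (4.2).

To compute the lattice values, traverse $\Lambda_M$ along a spanning tree rooted at $e_p$ whose edges have the form $(e_i-e_p)/M$. At each new weight, start from the approximation at its parent and perform $j=\lceil\log_2s\rceil+1$ Newton steps.

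If the error at the parent is at most $M^{-s}$, the starting error is $E\le3K^2/M\le\rho$ by (2.1). Thus $K^2E\le M^{-1/2}$. By Lemma 2.2, the error after $j$ steps is at most $M^{-2^{j-1}}\le M^{-s}\le h^s$. One further evaluation gives $v$ at this weight up to $KM^{-2s}\le Kh^{s+1}$. Formula (4.1) amplifies these errors by less than $2^s$. ∎

**Remark 4.6.** A weight in $\Lambda_M$ has at most $M$ nonzero components. For a globally regular problem, the solutions of the subproblems with at most $M$ objectives therefore determine $x$ on all of $\Lambda$ up to $CM^{-s/2}$. A recursion over the faces of the weight simplex, such as that of Löhken et al. (2026), can thus be stopped at a face dimension that is independent of $p$.

### 4.3 Analytic Objectives

In this subsection $s=2$. We call a regular pair $(x,\lambda)$ *analytic* if all $f_i$ extend holomorphically to the complex ball of radius $1/K$ around $x$, and their derivatives of orders $0,\dots,3$ are bounded by $K$ there. A tracing path is analytic if all its pairs are.

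We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Let $D\subset\mathbb C$ be a bounded convex domain, $I\subset D$ a nondegenerate compact real interval, and $F\subset D$ a compact set. Then there is $\vartheta\in(0,1]$ such that every holomorphic $g$ on $D$ satisfies
$$\sup_D|g|\le B,\quad\sup_I|g|\le\eta\le B\qquad\Longrightarrow\qquad\sup_F|g|\le\eta^\vartheta B^{1-\vartheta}.\tag{4.3}$$
By applying linear functionals, the same holds for vector-valued $g$.

**Theorem 4.7.** *Let $(x^0,\lambda^0)$ be analytic and $M\ge2$. A single set of at most $CL(M)\log M$ evaluations of order two determines the final solution and the final weighted value of every straight analytic tracing path up to an error $Ce^{-cM}$.*

*Proof. Holomorphic extension.* Let $(x,\lambda)$ be analytic, $H=\nabla^2f_\lambda(x)$ and $\tau=1/(8K^4)$. For $\delta\in\mathbb C^p$ with $\|\delta\|_1\le\tau$, consider the map $z\mapsto z-H^{-1}\nabla f_{\lambda+\delta}(z)$ on the closed complex ball of radius $\rho$ around $x$. Its derivative has norm at most $K^2(\rho+\tau)\le3/4$. It moves the center by at most $K^2\|\delta\|_1\le\rho/4$. Hence it has a unique fixed point $X(\delta)$. This point depends holomorphically on $\delta$, is real for real $\delta$, and satisfies $\|X(\delta)-x\|\le4K^2\|\delta\|_1$. Also $|f_{\lambda+\delta}(X(\delta))|\le2K$.

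Consider a straight analytic tracing path $\lambda(t)=\lambda^0+t(\lambda-\lambda^0)$. By (2.1) and uniqueness, the local extensions agree with $x(t)$, and so with each other. Therefore
$$G_\lambda(t)=\big(x(t)-x^0,\ f_{\lambda(t)}(x(t))\big)$$
extends holomorphically to $D=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\tau/2\}$. Its norm there is at most $B=3K^2$.

*Interpolation near $\lambda^0$.* Let $X$ be the fixed point map of the initial pair and $t_*=\tau/16$. For $\theta\in\Lambda$, put $\delta=t_*(\theta-\lambda^0)$ and
$$G(\theta)=\big(X(\delta)-x^0,\ f_{\lambda^0+\delta}(X(\delta))\big).$$
Since $\|\delta\|_1\le\tau/8$, Cauchy's estimates show that the Taylor polynomial of degree $M$ in $\delta$ approximates $G$ on $\Lambda$ up to $B\,8^{-M}$.

The Lagrange basis of $\Lambda_M$ consists of the polynomials $\ell_\alpha(\theta)=\prod_i\binom{M\theta_i}{\alpha_i}$, where $\alpha\in\mathbb N_0^p$ and $|\alpha|=M$. For $y\ge0$ we have $|\binom yk|\le\binom{y+k-1}k$. Thus $\sum_\alpha|\ell_\alpha(\theta)|$ is at most the coefficient of $z^M$ in $\prod_i(1-z)^{-M\theta_i}=(1-z)^{-M}$. This coefficient is $\binom{2M-1}M\le4^M$, which is the bound of Bos (1983).

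At each $\theta\in\Lambda_M$ we have $\|X(\delta)-x^0\|\le\rho/8$. Moreover, $\nabla^2f_{\lambda^0+\delta}\succeq(2K)^{-1}I$ within distance $\rho/4$ of $x^0$. As in Lemma 2.2, Newton's method started at $x^0$ converges quadratically. It gives $G(\theta)$ up to $8^{-M}$ after $C\log M$ steps. Interpolating these values yields a polynomial that approximates $G$ on $\Lambda$ up to $\eta=3B\,2^{-M}$.

*Extrapolation.* For $t\in[0,t_*]$ we have $G_\lambda(t)=G(\lambda(t/t_*))$, so $G_\lambda$ is known on $[0,t_*]$ up to $\eta$. Choose any holomorphic $\widehat G$ on $D$ of norm at most $B$ that matches these data up to $\eta$. Such a function exists, since $G_\lambda$ is one. By (4.3), $\|\widehat G(1)-G_\lambda(1)\|\le C\eta^\vartheta$, where $\vartheta$ depends only on $K$. We output the real part of $\widehat G(1)$. ∎

## 5 Lower Bounds

All examples in this section are strongly convex and globally regular, with $\lambda^0=e_p$. In particular, every segment starting at $e_p$ is a tracing path.

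### 5.1 Objectives of Finite Smoothness

**Theorem 5.1.** *Let $M\ge1$. Consider any randomized algorithm that performs fewer than $L(M)/6$ evaluations, of arbitrary order, and outputs approximations $\hat x(\lambda)$ for $\lambda\in\Lambda_{2M}$. There is a strongly convex, globally regular problem with $n=p+1$ for which, with probability greater than $1/3$,*
$$\max_{\lambda\in\Lambda_{2M}}\|\hat x(\lambda)-x(\lambda)\|\ge c\,h(M)^s .$$
*The same holds for approximations of $v$, with the bound $c\,h(M)^{s+1}$.*

*Proof.* Write $x=(y_0,y)\in\mathbb R\times\mathbb R^p$ and let $f_i(x)=\frac12y_0^2+\frac12\|y-e_i\|^2$. Then $x(\lambda)=(0,\lambda)$. Let $\lambda^1,\dots,\lambda^{L(M)}$ be the weights from Lemma 3.3, and put $z^k=(0,\lambda^k)$ and $r=h(M)/16$. The closed balls $B_k$ of radius $r$ around the $z^k$ are disjoint.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. The derivatives of $\psi(x)=(1+y_0)\chi(\|x\|^2)$ have bounds that do not depend on the dimension. Hence there is $\beta=\beta(s)\in(0,1/2]$ such that
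$$\varphi_k(x)=\beta r^{s+1}\psi\big((x-z^k)/r\big)$$
and its derivatives up to order $s+1$ are bounded by $1/4$.

The problem $f^k$ with objectives $f_i-\varphi_k$ is strongly convex. Its solutions lie within $1/4$ of those of $f$, so it is globally regular for $K\ge10$. It agrees with $f$ outside $B_k$. Within distance $r/2$ of $z^k$ we have $\varphi_k=\beta r^{s+1}+\beta r^sy_0$. Therefore the solution and the value of $f^k$ at $\lambda^k$ satisfy
$$x^k(\lambda^k)=(\beta r^s,\lambda^k),\qquad v^k(\lambda^k)\le v(\lambda^k)-\beta r^{s+1}.\tag{5.1}$$

At least $L(M)-1\ge L(M)/2$ of the balls do not contain $x^0$, and the corresponding problems have the same initial pair as $f$. Run the algorithm on $f$. One of these balls, say $B_k$, contains an evaluation point with probability less than $1/3$. If it contains none, the run on $f^k$ with the same random choices is identical.

Suppose that the error were less than $\beta r^s/2$ with probability at least $2/3$ on both $f$ and $f^k$. Then, with positive probability, a single output would be this close to both solutions. This contradicts (5.1). The argument for $v$ is the same. ∎

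### 5.2 Analytic Objectives

A bump cannot be hidden in an analytic function. Instead, we construct a quadratic problem whose Pareto set is far from all subspaces of low dimension.

**Theorem 5.2.** *Let $M\ge1$. Consider any deterministic algorithm that performs at most $L(M)/2-1$ evaluations of order two and outputs an approximation of $x$ or of $v$ on $\Lambda$. There is a strongly convex, globally regular problem with $n=1+(2M+1)^d$, all of whose pairs $(x(\lambda),\lambda)$ are analytic, on which the uniform error is at least $e^{-CM}$.*

*Proof.* Let $\mathcal H$ be the Euclidean space of real functions on $\{0,\dots,2M\}^d$, with the inner product given by the uniform probability measure. Put $g_i(\zeta)=\cos(2\pi\zeta_i/(2M+1))$ for $i\le d$, $g_p=0$, and $g_\lambda=\sum_i\lambda_ig_i$. On $\mathbb R\times\mathcal H$, define
$$f_i(y_0,y)=\tfrac12y_0^2+\tfrac12\langle y,(1-g_i/4)y\rangle-\langle1,y\rangle .$$
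The solution is $x(\lambda)=(0,y(\lambda))$ with $y(\lambda)=(1-g_\lambda/4)^{-1}$.

*An unexplored direction.* The $L(M)$ functions
$$\phi_\alpha(\zeta)=\prod_{i:\,\alpha_i>0}\sqrt2\cos\frac{2\pi\alpha_i\zeta_i}{2M+1},\qquad\alpha\in\mathbb N_0^d,\quad|\alpha|\le M,$$
are orthonormal. By the Chebyshev recurrence, each is a polynomial in $g_1,\dots,g_d$ of degree at most $M$ whose coefficients have absolute sum at most $5^M$.

Run the algorithm on $f$. Let $V$ be the subspace of $\operatorname{span}\{\phi_\alpha\}$ that is orthogonal to $y(e_p)=1$ and to the $y$-components of all evaluation points. Then $\dim V\ge L(M)/2$. Taking the trace of the orthogonal projection onto $V$, we find $\alpha$ and a unit vector $a\in V$ with $\langle a,\phi_\alpha\rangle\ge1/\sqrt2$.

*The Pareto set extends in this direction.* Let $\eta=\max_\Lambda|\langle a,y(\lambda)\rangle|\le4/3$. For $\lambda\in\Lambda$, the function
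$$t\mapsto\big\langle a,(1-tg_\lambda/4)^{-1}\big\rangle=\sum_{j\ge0}(t/4)^j\langle a,g_\lambda^j\rangle$$
is holomorphic and bounded by $4$ for $|t|<3$. On $[0,1]$ it is bounded by $\eta$, because $tg_\lambda=g_{t\lambda+(1-t)e_p}$. By (4.3) and Cauchy's estimates on the unit circle, $|\langle a,g_\lambda^j\rangle|\le4^{j+1}\eta^\vartheta$ with an absolute constant $\vartheta$. The polarization identity
$$g_{i_1}\cdots g_{i_j}=\frac1{j!}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\Big(\sum_{k\in S}g_{i_k}\Big)^j$$
and the bound $j^j/j!\le e^j$ now give $|\langle a,g_{i_1}\cdots g_{i_j}\rangle|\le4(8e)^j\eta^\vartheta$. Consequently $1/\sqrt2\le4(40e)^M\eta^\vartheta$, and so $\eta\ge e^{-CM}$.

*An indistinguishable problem.* Let
$$\tilde f_i=f_i+\beta\sin(y_0)\sin^3\langle a,y\rangle,$$
where $\beta>0$ is a sufficiently small absolute constant. The Hessians of both problems lie between $\frac12I$ and $2I$. The perturbation depends only on two orthonormal coordinates, so both problems satisfy the analytic regularity bounds for $K\ge10$.

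The perturbation vanishes together with its first two derivatives at $x^0$ and at every evaluation point. Hence the algorithm returns the same output for both problems. At a weight $\lambda$ that attains $\eta$, however,
$$\|\nabla\tilde f_\lambda(x(\lambda))\|=\beta\sin^3\eta\ge\beta\eta^3/8 .$$
As this gradient is $2$-Lipschitz, the two solutions differ by at least $\beta\eta^3/16$. Since $\tilde f_\lambda(x(\lambda))=v(\lambda)$, the two optimal values differ by at least $\beta^2\eta^6/256$. On one of the two problems, the error is at least half of the respective difference. ∎

### 5.3 The Resulting Complexity

Let $N_x(\varepsilon,p)$ be the least number of evaluations of order $s$ with which some algorithm finds, with probability at least $2/3$, the endpoints of all paths in a given finite family of tracing paths up to $\varepsilon$. The worst case is taken over all $n$, all problems with a regular initial pair, and all families. Define $N_v(\varepsilon,p)$ in the same way for the weighted values.

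**Corollary 5.3.** *Let $(N,\sigma)$ be either $(N_x,s)$ or $(N_v,s+1)$, and put*
$$M_\varepsilon=\min\big\{\varepsilon^{-2/\sigma},\ \sqrt{p-1}\;\varepsilon^{-1/\sigma}\big\}.$$
*There are $\varepsilon_0,c,C>0$, depending only on $s$ and $K$, such that for all $p\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\frac16\binom{\lfloor cM_\varepsilon\rfloor+p-1}{p-1}\le N(\varepsilon,p)\le\binom{\lceil CM_\varepsilon\rceil+p-1}{p-1}.$$
*In particular, $N(\varepsilon,p)\le p^{C\varepsilon^{-2/\sigma}}$ for all $p$, and $N(\varepsilon,p)\ge\frac16\,p^{c\varepsilon^{-2/\sigma}}$ for $p\ge\varepsilon^{-4/\sigma}$.*

*Proof.* We have $h(M_\varepsilon)=\varepsilon^{1/\sigma}$ and $M_\varepsilon\ge\varepsilon^{-1/\sigma}$. Since $h(Am)\le h(m)/\sqrt A$, the bounds follow from Theorems 4.1 and 5.1 with $M$ a suitable constant multiple of $M_\varepsilon$. The last statement follows from $(p/m)^m\le L(m)\le p^m$. ∎

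By Theorem 4.3, the same bounds hold for approximating the entire map $x$ or $v$ of a globally regular problem from evaluations of order two, with an additional factor $\lceil\log_2s\rceil+2$ in the upper bound.

For analytic, globally regular problems and small $\varepsilon$, Theorems 4.7 and 5.2 show that the deterministic second-order complexity lies between
$$\tfrac12L\big(\lfloor c\log(1/\varepsilon)\rfloor\big)-1\qquad\text{and}\qquad C\,L\big(\lceil C\log(1/\varepsilon)\rceil\big)\log\log(1/\varepsilon).$$
It is thus at most $\exp(C\log p\,\log(1/\varepsilon))$, but it is not bounded by any polynomial in both $p$ and $1/\varepsilon$.

## 6 Conclusions

For smooth problems and well-conditioned weight paths of bounded length, we have determined the evaluation complexity of Pareto front tracing up to constant factors in the lattice resolution, simultaneously in the accuracy and in the number of objectives. At fixed accuracy it is polynomial in $p$, and the degree decreases with the smoothness of the objectives. Convexity is not required.

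The results have limits. They count evaluations rather than arithmetic, and the constants obtained here are large. The extrapolation in Theorem 4.7 needs data of high precision. For nonconvex problems, the bounds concern the locally Pareto optimal solutions that are reachable from the given initial pair, and they do not address the search for other components.

The sharp dependence on $K$ remains open. It is also open whether evaluations of order two suffice in Theorem 4.1 for $s>2$, and whether randomization helps for analytic objectives.

## References

Barman, S. (2018). Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM J. Comput.* 47.

Bolten, M., Doganay, O. T., Gottschalk, H., Klamroth, K. (2021). Tracing locally Pareto-optimal points by numerical integration. *SIAM J. Control Optim.* 59.

Bos, L. (1983). Bounding the Lebesgue function for Lagrange interpolation in a simplex. *J. Approx. Theory* 38.

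Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. *Canad. J. Math.* 5.

Carl, B. (1985). Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier* 35.

Chassagneux, J.-F., Szpruch, L., Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.* 32.

Das, I., Dennis, J. E. (1998). Normal-boundary intersection: a new method for generating the Pareto surface in nonlinear multicriteria optimization problems. *SIAM J. Optim.* 8.

Demanet, L., Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Dong, Q., Grigas, P., Gupta, V. (2025). Beyond discretization: learning the optimal solution path. *Proc. AISTATS*. arXiv:2410.14885.

Ehrgott, M. (2005). *Multicriteria Optimization*, 2nd ed. Springer.

Hamada, N. (2017). Simple problems: the simplicial gluing structure of Pareto sets and Pareto fronts. arXiv:1709.10377.

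Hillermeier, C. (2001). *Nonlinear Multiobjective Optimization*. Birkhäuser.

Kobayashi, K., Hamada, N., Sannai, A., Tanaka, A., Bannai, K., Sugiyama, M. (2019). Bézier simplex fitting: describing Pareto fronts of simplicial problems with small samples in multi-objective optimization. *Proc. AAAI*.

Liu, H., Grigas, P. (2023). New methods for parametric optimization via differential equations. arXiv:2306.08812.

Löhken, L., Bolten, M., Gottschalk, H., Klamroth, K. (2026). Pareto front tracing in higher dimensions using numerical integration. arXiv preprint, November 2026.

Martín, A., Schütze, O. (2018). Pareto Tracer: a predictor–corrector method for multi-objective optimization problems. *Eng. Optim.* 50.

Novak, E., Woźniakowski, H. (2008). *Tractability of Multivariate Problems, Vol. I*. EMS.

Pan, S., Shen, Z., Castellano, A., Mallada, E. (2026). The power of memory: memory–computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997.

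Papadimitriou, C. H., Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *Proc. FOCS*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Pope, S. B. (1997). Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation. *Combust. Theory Model.* 1.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40.

Schütze, O., Cuate, O., Martín, A., Peitz, S., Dellnitz, M. (2020). Pareto Explorer: a global/local exploration tool for many-objective optimization problems. *Eng. Optim.* 52.

Wegel, T., Di Gennaro, F., So, G., Yang, F. (2026). Hedging on the frontier: learning new tasks with few samples. arXiv:2605.30997.

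Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.
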